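# The Cycling Radius of the $p$-Norm Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perceptron cycling theorem states that the weights of the Perceptron stay bounded on any finite set of examples, separable or not. We ask whether this is true of the $p$-norm algorithms, and how large their weights can get. We prove boundedness for every $p\ge2$, in both classification and regression, and show that an arbitrary norm has a cycling theorem exactly when it is differentiable. The size of the bound changes abruptly as $p$ leaves 2. On instances from $\{-1,0,1\}^n$ it is at most $\exp(O(n^2\ln n))$ for $p=2$, but doubly exponential in $n$ for every $p>2$. Our upper and lower bounds on the second exponent are asymptotically within a factor $6/5$, and they match for infinitely many $p$. For the standard choice $p=2\ln n$ the answer is $2^{2^{(1/2+o(1))n}}$. It follows that the square-root term in the known mistake bounds can be replaced by a constant, and that on these instances the best constant has this size.

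**Keywords:** on-line learning, Perceptron cycling theorem, dual norms, mistake bounds, non-separable data

## 1. Introduction

This paper is about on-line linear learning from a finite set of instances with arbitrary labels. If no weight vector fits the data, a mistake-driven algorithm may keep updating forever. The usual analysis of the Perceptron then bounds the norm of its weights only by a multiple of the square root of the number of mistakes. The *cycling theorem* (Minsky & Papert, 1969; Block & Levin, 1970) says that the weights actually stay in a bounded region, whatever the order of the examples.

The $p$-norm algorithms of Grove, Littlestone, and Schuurmans (2001) make the same additive update as the Perceptron, but pass the accumulated vector through a nonlinear link function before predicting. Gentile (2003) extended them to regression and analyzed them on non-separable data. He showed that with $p=2\ln n$ they have Winnow's logarithmic dependence on the dimension $n$, while sharing the Perceptron's indifference to the learning rate. We ask whether they also share the Perceptron's boundedness.

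The question does not seem to have been considered. Amaldi and Hauser (2005) made the Euclidean theorem quantitative, and Gelfand et al. (2010) applied it to herding. Harks (2026) recently gave a quantitative version for approximate minimization of a score defined by a matrix with positive definite symmetric part. The counterpart for regression is the boundedness of products of orthogonal projections (Aharoni, Duchet, & Wajnryb, 1984; Meshulam, 1996; Bauschke & Tung, 2025). In all these boundedness theorems the link function is linear.

Our first result is a cycling theorem for all $p\ge2$, with an explicit bound (Theorem 4). The same argument identifies all norms that have such a theorem (Theorem 5).

Our main result concerns the *cycling radius* $R_p(n)$, the largest coordinate that the classification algorithm can accumulate from instances in $\{-1,0,1\}^n$. Put $\Lambda=\log_2(2-2/p)$. We prove (Theorems 7 and 11) that for every fixed $p>2$,

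$$\max_{\ell=1,2,\dots}\frac{\min\{\ell\Lambda,1\}}{\ell+1}-o(1)\ \le\ \frac{\log_2\log_2R_p(n)}{n}\ \le\ \frac{\Lambda}{1+\Lambda}+o(1).$$

The two sides agree when $1/\Lambda$ is an integer. Our estimates are uniform enough to cover $p=2\ln n$, where both sides tend to $1/2$. Thus the state of the Perceptron always fits into polynomially many bits, while for $p>2$ a single coordinate may need exponentially many.

Section 2 fixes the notation. Section 3 proves the cycling theorem, and Section 4 the two bounds on the radius. Section 5 draws the consequences for logarithmic $p$ and for mistake bounds.

## 2. Preliminaries

Throughout, $n\ge2$, $p\ge2$ and $1/p+1/q=1$. We set

$$\alpha=2-q\in[0,1),\qquad \lambda=2/q\in[1,2),\qquad \Lambda=\log_2\lambda .$$

Let $\phi(x)=\operatorname{sign}(x)|x|^{p-1}$ and $P(\theta)=\frac1p\|\theta\|_p^p$. The gradient $\nabla P$ applies $\phi$ to each coordinate.

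*The algorithms.* A $p$-norm algorithm keeps a vector $\theta_t\in\mathbb R^n$. Its weight vector is $w_t=f^{-1}(\theta_t)$, where $f^{-1}(\theta)=\nabla P(\theta)/\|\theta\|_p^{p-2}$ is the gradient of $\frac12\|\theta\|_p^2$. Note that $\|w_t\|_q=\|\theta_t\|_p$. On instance $x_t$ it predicts $\hat y_t=w_t\cdot x_t$ in regression, and $\hat y_t=\operatorname{sign}(w_t\cdot x_t)$ in classification, with $\operatorname{sign}(0)=1$. After seeing the label $y_t$ it sets

$$\theta_{t+1}=\theta_t+\eta(y_t-\hat y_t)x_t .$$

In classification with $\theta_1=0$ the learning rate $\eta$ only scales $\theta_t$. With $\eta=1/2$, each mistake adds $y_tx_t$. Call the *move* from $\theta$ to $\theta+z$ *legal* if $\nabla P(\theta)\cdot z\le0$. Every update is a legal move, and every legal move is the update caused by the example $(-z,-1)$. We define $R_p(n)$ as the supremum of $\|\theta\|_\infty$ over all $\theta$ reachable from $0$ by legal moves in $\{-1,0,1\}^n$.

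*Two known inequalities.* The first (Grove et al., 2001; Gentile, 2003, Lemma 4) is

$$\tfrac12\|\theta+az\|_p^2\le\tfrac12\|\theta\|_p^2+a f^{-1}(\theta)\cdot z+\tfrac{a^2}{2}(p-1)\|z\|_p^2 .$$

Adding it to the same inequality with the two points exchanged gives, for $a\ge0$,

$$f^{-1}(\theta+az)\cdot z\le f^{-1}(\theta)\cdot z+a(p-1)\|z\|_p^2. \tag{1}$$

The second is Clarkson's (1936) inequality

$$P\big(\tfrac{\theta+\theta'}2\big)+P\big(\tfrac{\theta-\theta'}2\big)\le\tfrac12\big(P(\theta)+P(\theta')\big). \tag{2}$$

*Divergences.* Let $\Delta(x,y)=\int_y^x(\phi^{-1}(r)-\phi^{-1}(y))\,dr\ge0$. If $g=\nabla P(\theta)$, then for every $u\in\mathbb R^n$,

$$u\cdot\theta-\tfrac1q\|u\|_q^q=P(\theta)-\sum_i\Delta(u_i,g_i). \tag{3}$$

We estimate $\Delta$ through the function $E(x,\tau)=\tau^2(\tau+|x|)^{-\alpha}$, where $\tau>0$.

**Lemma 1.**

1. *$E(x,\tau)$ is at most $\tau^q$ and nonincreasing in $|x|$. The ratio $E(x,\tau)/\tau$ is nondecreasing in $\tau$. Also, $E(x',\tau)\le(1+|x-x'|/\tau)E(x,\tau)$.*
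2. *If $r=|x-y|>0$, then $\frac1{2p}\max\{E(x,r),E(y,r)\}\le\Delta(x,y)\le4E(x,r)$.*
3. *If $\|u\|_q,\|g\|_q\le1$, then $\|u-g\|_q^2\le2(p-1)\sum_i\Delta(u_i,g_i)$.*

**Proof:** Part 1 follows from $0\le\alpha<1$. For the other parts, write

$$\Delta(x,y)=\frac{(x-y)^2}{p-1}\int_0^1(1-t)\,|y+t(x-y)|^{-\alpha}dt .$$

The lower bound in part 2 holds because $M=\max\{|x|,|y|\}\le r+\min\{|x|,|y|\}$. For the upper bound use $\Delta(x,y)\le r|\phi^{-1}(x)-\phi^{-1}(y)|$. If $x$ and $y$ have the same sign, the last factor is at most $rM^{-\alpha}$, and $r+|x|\le2M$. Otherwise it is at most $2r^{1-\alpha}$, and $r+|x|\le2r$. Part 3 follows from the integral formula, since Hölder's inequality gives $\|v\|_q^2\le\sum_{i:v_i\neq0}|c_i|^{-\alpha}v_i^2$ whenever $\|c\|_q\le1$. $\square$

## 3. A cycling theorem

### 3.1. Classification and regression

Fix a finite set $Z\subset\mathbb R^n$. For $b>0$, a *$b$-chain* is a sequence $\theta_{t+1}=\theta_t+a_tz_t$ with $a_t\ge0$, $z_t\in Z$ and $f^{-1}(\theta_{t+1})\cdot z_t\le b$.

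The function $P$ may grow slightly in a step of a chain. We replace it by a nearby measure of progress that cannot grow at all. A convex function $\Psi$ is an *$s$-measure* for $Z$ if $P\le\Psi\le P+\frac1{2p}$ and the following holds: whenever $\|\theta\|_p\le1$, $z\in Z$ and $\nabla P(\theta)\cdot z\le s$, some subgradient $u$ of $\Psi$ at $\theta$ satisfies $u\cdot z\le0$.

**Lemma 2.** *If $Z$ has an $s$-measure, $s>0$, then every $b$-chain satisfies $\|\theta_t\|_p\le\max\{2\|\theta_1\|_p,\ b/s\}$ for all $t$.*

**Proof:** Call the bound $R$ and suppose it is exceeded. Stop the chain where its norm first equals $R$, shortening the last step if needed. Since $f^{-1}$ is a monotone map, this is still a $b$-chain.

Put $\bar\theta_t=\theta_t/R$. Then $\nabla P(\bar\theta_{t+1})\cdot z_t\le b/R\le s$. The subgradient provided at $\bar\theta_{t+1}$ shows that $\Psi(\bar\theta_t)\ge\Psi(\bar\theta_{t+1})$. Hence $\frac1p\le\Psi(\bar\theta_1)\le\frac1{4p}+\frac1{2p}$, a contradiction. $\square$

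A *flat* is the linear span of a possibly empty subset of $Z$. Choose $0<\delta\le X$ such that every $z\in Z$ has $\|z\|_p\le X$ and is at $p$-norm distance at least $\delta$ from every flat not containing it. For a flat $V$, let $\theta_V$ minimize $P$ on $\theta+V$, and put $P_V(\theta)=P(\theta_V)$. The function $P_V$ is convex. The vector $\nabla P(\theta_V)$ is orthogonal to $V$ and is a subgradient of $P_V$ at $\theta$. Set

$$A=144\,p\,X^2/\delta^2,\qquad \epsilon_d=A^{-(1+\lambda+\dots+\lambda^{n-d})}\quad(0\le d\le n),$$

so that $\epsilon_d=\epsilon_{d+1}^\lambda/A\le\epsilon_{d+1}/2$ and $\epsilon_n\le\frac1{2p}$. Finally, let

$$\Psi_k=\max\{P_V+\epsilon_{\dim V}:\ V\text{ a flat},\ \dim V\ge k\}.$$

Taking this maximum flattens the level sets of $P$ near the places where a move becomes legal. Flattening along the strata of a hyperplane arrangement also underlies the invariant regions of Craciun (2015).

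**Lemma 3.** *Let $\|\theta\|_p\le1$ and $\Psi_k(\theta)\ge P(\theta)$. If $z\in Z$ and $\nabla P(\theta)\cdot z\le X\sqrt{\epsilon_k}$, then $\Psi_k$ has a subgradient $u$ at $\theta$ with $u\cdot z\le0$.*

**Proof:** Let $V$ attain the maximum, and put $d=\dim V$, $u=\nabla P(\theta_V)$ and $g=\nabla P(\theta)$. If $z\in V$ then $u\cdot z=0$, so assume $z\notin V$.

By (3), $\sum_i\Delta(u_i,g_i)=P(\theta)-P_V(\theta)\le\epsilon_d$. Both $u$ and $g$ have $q$-norm at most 1, so Lemma 1, part 3 yields

$$u\cdot z\le X\sqrt{\epsilon_k}+X\sqrt{2(p-1)\epsilon_d}<2X\sqrt{p\,\epsilon_d}=\delta\,\epsilon_{d+1}^{1/q}/6. \tag{4}$$

Let $W$ be the span of $V$ and $z$, and let $\mu=P(\theta_V)-P(\theta_W)$. The choice of $V$ gives $\mu\ge\epsilon_{d+1}-\epsilon_d\ge\epsilon_{d+1}/2$. Write $\theta_V-\theta_W=tz+v$ with $v\in V$. By convexity, $\mu\le t\,u\cdot z$.

The value of $P$ at the midpoint of $\theta_V$ and $\theta_W$ is at least $P(\theta_W)$. Hence (2) gives

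$$|t|\delta\le\|\theta_V-\theta_W\|_p\le2(p\mu/2)^{1/p}\le3\mu^{1/p}.$$

Therefore $|u\cdot z|\ge\delta\mu^{1/q}/3\ge\delta\epsilon_{d+1}^{1/q}/6$. Together with (4), this forces $u\cdot z<0$. $\square$

**Theorem 4.** *Let the instances come from a finite set $\mathcal X$. Let $X,\delta$ be as above for $Z=\mathcal X\cup-\mathcal X$, and put $C=(12\sqrt p\,X/\delta)^{1+\lambda+\dots+\lambda^n}$. The following hold on every trial sequence.*

1. *For any $\eta>0$, the classification algorithm satisfies $\|w_t\|_q\le\max\{2\|w_1\|_q,\ 2\eta(p-1)XC\}$.*
2. *If $|y_t|\le Y$ for some $Y>0$, and $0<\eta\le1/((p-1)X^2)$, the regression algorithm satisfies $\|w_t\|_q\le\max\{2\|w_1\|_q,\ CY/X\}$.*

**Proof:** Since $\{0\}$ is a flat, $\Psi_0\ge P$. By Lemma 3, $\Psi_0$ is an $s$-measure for $s=X\sqrt{\epsilon_0}=X/C$.

Discard the trials with no update. In the others, put $z_t=\operatorname{sign}(y_t-\hat y_t)x_t$ and $a_t=\eta|y_t-\hat y_t|$. In classification, (1) gives $w_{t+1}\cdot z_t\le2\eta(p-1)X^2$. In regression it gives

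$$w_{t+1}\cdot z_t\le\operatorname{sign}(y_t-\hat y_t)\hat y_t+|y_t-\hat y_t|\le Y .$$

In both cases Lemma 2 applies. $\square$

### 3.2. Other norms

Any norm $\|\cdot\|$ defines a classification algorithm if we let $w_t$ be a subgradient of $\frac12\|\cdot\|^2$ at $\theta_t$, selected by any rule.

**Theorem 5.** *For such an algorithm, started at $\theta_1=0$, the following are equivalent.*

1. *The norm is differentiable away from the origin.*
2. *The weights stay bounded on every finite set of examples.*
3. *The number of mistakes is finite on every finite set of examples that is separable with positive margin.*

**Proof:** Take $\eta=1/2$. Assume 1, and repeat the proof of Lemma 3 with $k=0$, with the given norm, and with the continuously differentiable function $P=\frac12\|\cdot\|^2$. Two estimates change.

First, $|(u-g)\cdot z|\le\omega(\epsilon_d)$ for a function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\to0$. This follows from compactness of the unit ball, because a tangent hyperplane that touches the graph of $P$ at a second point is also tangent there. Second, $|t|\delta\le2$, which gives $|u\cdot z|\ge\delta\epsilon_{d+1}/4$.

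The proof therefore goes through with $\epsilon_n=1/4$, with each $\epsilon_d\le\epsilon_{d+1}/2$ so small that $\omega(\epsilon_d)\le\delta\epsilon_{d+1}/8$, and with the hypothesis $g\cdot z\le s=\delta\epsilon_1/9$. For large $R$, a step $z/R$ in the unit ball changes $\nabla P\cdot z$ by at most $s$. As in Lemma 2, $P(\theta_t/R)$ cannot then rise from $0$ to $1/2$. This proves 2.

Statement 2 implies 3, since each mistake increases the dot product of $\theta_t$ with a separating vector by at least the margin.

Finally, suppose the norm has distinct subgradients $g_+,g_-$ at a unit vector $e$. They are linearly independent, so some $v$ has $g_\pm\cdot v=\pm1$. Let $r\ge0$, and let $g$ be any subgradient of the norm at $re\pm v$. Then $g\cdot(re\pm v)=\|re\pm v\|\ge r+1$ and $g\cdot e\le1$. Hence $g\cdot(e\mp2v)\le-1$.

It follows that $e+v,\ e-2v,\ e+2v,\ e-2v,\dots$ is an infinite sequence of updates. All these vectors have dot product 1 with $(g_++g_-)/2$, so 3 fails. $\square$

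The implication from 1 to 3 is in the spirit of approachability with smooth potentials (Hart & Mas-Colell, 2001). The point of Theorem 5 is that convergence on separable data already implies boundedness on all data.

## 4. The radius on ternary instances

In this section $Z=\{-1,0,1\}^n$. We may take $X=\sqrt n$ and $\delta=1/n!$. Indeed, if $z\in Z$ lies outside a flat $V$, a cofactor expansion gives an integer vector $g$ orthogonal to $V$ with $|g\cdot z|\ge1$ and $\|g\|_1\le n!$.

Theorem 4 then gives $R_2(n)\le\exp(O(n^2\ln n))$. From now on $p>2$. The notation introduced in each of the next two subsections is local to it.

### 4.1. The upper bound

Theorem 4 gives the coefficient $\Lambda$ in the second exponent, because it pays a factor $\lambda$ for every dimension. We now treat the flats of dimension below $k$ differently. This replaces $\lambda^n$ by $\lambda^{n-k}+2^k$.

The idea is to round $\nabla P(\theta)$ to a nearby vector $u$ that satisfies exactly the relations that $\nabla P(\theta)$ satisfies approximately. We order the coordinates by scale, as in layered least squares (Vavasis & Ye, 1996), and generate relations by Fourier–Motzkin elimination (see Schrijver, 1986).

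Fix $1\le k\le n$ and set

$$Q=k2^k,\qquad G=8npQ,\qquad \Gamma=G^3,\qquad s=\big(\delta\epsilon_k\Gamma^{-2Q-1}\big)^{p-1},$$

$$\bar\tau=s\Gamma^Q\le1,\qquad c=2nQ\bar\tau^q,\qquad H_h=2^{2^h-1}.$$

Note that $H_0=1$ and $H_{h+1}=2H_h^2$. Since $(p-1)(q-1)=1$, we have

$$8n^2c/(s\delta)=16n^3Q\,\Gamma^{qQ}s^{q-1}/\delta<\epsilon_k. \tag{5}$$

Given a linear order $\prec$ on the coordinates, a vector *ends at* $j$ if $j$ is its last nonzero coordinate. Given also a flat $V$, let $h(j)$ be the codimension in $V$ of the subspace of vectors that vanish after $j$. A *certificate* consists of:

- a linearly independent set $F\subseteq Z$ with $|F|\le k$, whose span we call $V$;
- a linear order $\prec$ on the coordinates;
- a set $J$ of coordinates and, for each $j\in J$, an integer vector $v^j\in V$ that ends at $j$ and has $\|v^j\|_\infty\le H_{h(j)}$;
- a vector $u\in\mathbb R^n$ orthogonal to all the $v^j$.

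If a vector of $V$ ends at $j$, then $h(j)<k$, and $h(i)>h(j)$ for all $i\prec j$. In particular, $h$ is one-to-one on $J$. For $j\in J$ define

$$N_j=\sum_{i\in J,\ i\preceq j}(h(i)+1)2^{h(i)},\qquad \tau_j=s\Gamma^{N_j},$$

$$B_j=\min_{i\preceq j,\ i'\succeq i}\big[(N_j+1)E(u_i,\tau_j)-E(u_{i'},\tau_j)\big].$$

The identity

$$\sum_{h'<h}(h'+1)2^{h'}=(h-1)2^h+1 \tag{6}$$

shows that $N_j+1\le Q$. Hence $\Gamma\tau_j\le\bar\tau$ and $\sum_jB_j\le c/2$.

With $g=\nabla P(\theta)$, the *value* of the certificate at $\theta$ is

$$P(\theta)-\sum_i\Delta(u_i,g_i)+\sum_{z\in F}\big(c-s|u\cdot z|\big)+\sum_{j\in J}B_j. \tag{7}$$

By (3), this is an affine function of $\theta$ with gradient $u$. It is at most $P(\theta)+2nc$, and it equals $P(\theta)$ when $F=J=\emptyset$ and $u=g$. At each $\theta$ the largest value is attained: there are finitely many choices apart from $u$, and (7) is continuous in $u$ and tends to $-\infty$ as $u$ grows.

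Let $\Psi(\theta)$ be the maximum of this largest value and $\Psi_k(\theta)$.

**Lemma 6.** *$\Psi$ is an $s$-measure for $Z$.*

**Proof:** The function $\Psi$ is convex, and $P\le\Psi\le P+\epsilon_n$ by (5). Let $\|\theta\|_p\le1$, $g=\nabla P(\theta)$, $z\in Z$ and $g\cdot z\le s$. If $\Psi(\theta)=\Psi_k(\theta)$, Lemma 3 applies. Otherwise take a certificate of value $\Psi(\theta)$. Its vector $u$ is a subgradient of $\Psi$ at $\theta$, and we show that $u\cdot z\le0$.

Let $N$ be the largest $N_j$, or $0$ if $J$ is empty, and put $a=s\Gamma^N$. Then $\Gamma a\le\bar\tau$.

We use the following operation twice: change one coordinate $u_i$ into $u_i'$, and delete from $J$ every $j\succeq i$. The result is again a certificate. Each deleted $B_j$ was at most $QE(u_i,a)$. In a remaining $B_j$, coordinate $i$ occurs only in the subtracted term, so $B_j$ drops by at most $E(u_i',a)$. Thus the last two sums of (7) together drop by at most

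$$nQE(u_i,a)+nE(u_i',a)+ns|u_i'-u_i|. \tag{8}$$

*Step 1: $\|u-g\|_\infty\le Ga$.* Suppose $r=|u_i-g_i|>Ga$, and apply the operation with $u_i'=g_i$. The first sum of (7) improves by $\Delta_0=\Delta(u_i,g_i)>0$.

By Lemma 1, both $E(u_i,a)$ and $E(g_i,a)$ are at most $2p\Delta_0/G$. Since $|g_i|\le1$ and $Gs\le\min\{r,1\}$, we also have

$$2p\Delta_0\ge E(g_i,r)\ge r^2/(r+1)\ge rGs/2 .$$

So (8) is at most $(2npQ+6np)\Delta_0/G<\Delta_0$. This contradicts maximality.

*Step 2: $|F|<k$.* The value is at least $P(\theta)$, so $s|u\cdot z'|\le2nc$ for each $z'\in F$. By Step 1 and $Ga\le\bar\tau\le c/s$, this gives $|g\cdot z'|\le3nc/s$.

Since $\|\theta-\theta_V\|_p\le2$, the coefficients of $\theta-\theta_V$ in the basis $F$ are at most $2/\delta$ in absolute value. Hence

$$P(\theta)-P_V(\theta)\le g\cdot(\theta-\theta_V)\le6n^2c/(s\delta).$$

By (5), the value of the certificate is less than $P_V(\theta)+\epsilon_k$. If $|F|=k$, it would be less than $\Psi_k(\theta)$, which is false.

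Now suppose that $u\cdot z>0$. By Step 1,

$$0<u\cdot z\le2nGa\le\bar\tau. \tag{9}$$

*Step 3: $z\in V$.* Otherwise add $z$ to $F$, which Step 2 permits, and make $J$ empty. The value grows by at least $c-s\bar\tau-c/2>0$, a contradiction.

*Step 4: the order is nearly sorted.* Reorder the coordinates after the last element of $J$ by increasing $|u_i|$. If $J$ is empty, reorder all of them. The certificate remains valid, with the same value. If $j$ is the last element of $J$, then $B_j\ge0$, since otherwise deleting $j$ would increase the value. These two facts give, for $\tau=a$,

$$E(u_{i'},\tau)\le(N+1)E(u_i,\tau)\qquad\text{whenever } i\preceq i'. \tag{10}$$

As $\tau$ grows, the ratio $(\tau+|u_i|)/(\tau+|u_{i'}|)$ moves monotonically towards 1. So (10) holds for all $\tau\ge a$.

*Step 5: elimination.* We find an integer vector $v\in V$ that ends at some $j\notin J$ and satisfies

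$$\|v\|_\infty\le H_{h(j)},\qquad 0<|u\cdot v|\le H_{h(j)}\,u\cdot z. \tag{11}$$

Start from $v=z$, which satisfies (11). As long as $v$ ends at some $j\in J$, replace it by $v^j_j\,v-v_j\,v^j$. This multiplies $u\cdot v$ by the nonzero integer $v^j_j$. The new vector is therefore nonzero, and it ends at an earlier coordinate, where $h$ is larger. Since $H_{h+1}=2H_h^2$, property (11) is preserved. The process must stop.

*Step 6: a better certificate.* Write $h=h(j)$. Apply the operation to coordinate $j$ with $u_j'=u_j-(u\cdot v)/v_j$. The resulting vector $u'$ is orthogonal to $v$, so we can add $j$ to $J$ with $v^j=v$. Let $N'$, $\tau'$ and $B'$ be the new values of $N_j$, $\tau_j$ and $B_j$.

The deleted elements $i$ have distinct values $h(i)<h$. So (6) gives $N'\ge N+2^h$, and hence $\tau'\ge\Gamma H_ha$. Put $r=3nGH_ha$. By (9), (11) and Step 1, both $|u_j'-u_j|$ and $|u_j'-g_j|$ are at most $r$. Moreover,

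$$\omega:=r/\tau'\le3n/G^2\le1/(80nQ^2).$$

By (10) and Lemma 1, part 1, we have $E(u'_{i'},\tau')\le(N+\frac32)E(u'_i,\tau')$ whenever $i\preceq i'$. Write $E^*=E(u_j',\tau')$. Since $N+2\le N'+1\le Q$,

$$B'\ge\tfrac12\min_{i\preceq j}E(u_i',\tau')\ge E^*/(2Q).$$

We compare this gain with the losses. Lemma 1 gives

$$\Delta(u_j',g_j)\le4\omega E^*,\qquad E(u_j,a)\le2\omega E^*,\qquad E(u_j',a)\le\omega E^* .$$

Also $sr\le\omega\tau'^2\le3\omega E^*$, because $\tau'+|u_j'|\le3$. By (8), the losses total at most $(4+2nQ+4n)\omega E^*\le E^*/(16Q)$. The value has increased, which is the final contradiction. $\square$

**Theorem 7.** *For all $p>2$ and $n\ge2$,*

$$\log_2\log_2R_p(n)\le\frac{\Lambda}{1+\Lambda}\,n+O(\ln(np)),$$

*where the implied constant is absolute.*

**Proof:** By (1), legal moves form a $b$-chain with $b=(p-1)n$. Lemmas 2 and 6 give $R_p(n)\le b/s$. From the definitions of $s$ and $\epsilon_k$,

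$$\ln(b/s)\le(np)^{O(1)}\big(\lambda^{n-k}+2^k\big).$$

Choose $k=\lceil\Lambda n/(1+\Lambda)\rceil$. $\square$

### 4.2. The lower bound

It helps to view $\theta_i$ as the compression of a spring and $\phi(\theta_i)$ as its force. A move is legal if the springs it releases are at least as strong as those it compresses. Two equally compressed springs can be pushed one step out of balance for free. This yields a weak but inexhaustible force, which we amplify until it can raise the largest coordinate.

The amplifier resembles a switched-capacitor voltage multiplier (Makowski & Maksimović, 1995). It runs a smaller amplifier twice on the same coordinates, a device familiar from Lipton's (1976) construction for vector addition systems. To match Theorem 7, each pair of coordinates in the recursion does two jobs: its difference belongs to the amplifier, and its sum stores the amplifier's output.

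*Parameters.* Fix integers $\ell\ge1$, $h\ge17$ and $I\ge1$. Put $m=p-1$, so that $\alpha=1-1/m$, and set

$$K=2^{h-8},\qquad D=2^{2h+1},\qquad \beta=\frac{\ln K}{\ln D}\in\big[\tfrac14,\tfrac12\big),\qquad \nu=\min\Big\{\frac1{1-\alpha\beta},\,2^{1/\ell}\Big\}.$$

Let $j_1$ be the least power of two that is at least $1+3/(\nu-1)$, and let $j_{i+1}=\lfloor\nu(j_i-1)\rfloor$. Since $\nu j_i-3\le j_{i+1}\le\nu j_i$, this sequence is increasing, with $j_i\ge\nu^{i-1}$ and $j_{i+\ell}\le2j_i$.

We divide the coordinates into *units*, each a single coordinate or a pair, as in Table 1.

*Table 1.* The units. Here $r_0=1+\lceil j_1(2h+1)/\alpha\rceil$.

| Units | Kind | Depth |
|---|---|---|
| Reservoirs $i=1,\dots,I$ | pair if $\ell$ divides $i-1$, otherwise single | $j_i$ |
| Auxiliary pairs | pairs | one each of depth $1,2,4,\dots,j_1/2$, and $2h$ of depth $0$ |
| The output $O$ | pair | $0$ |
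| The starter and $2r_0$ spares | singles | none |

For every $2\le j\le j_I$ there is a pair whose depth lies in $[j/2,j)$.

*Forces.* A single with value $\sigma$ has *level* $\sigma$. A pair with values $(\sigma+x,\sigma-x)$ has level $\sigma$ and *content* $x$. Levels and contents are nonnegative integers. A unit is *empty* if it is a single or has content 0.

Fix an integer $\rho\ge m$. The *force* of a level or content is $\nabla P(\theta)\cdot z/\phi'(\rho)$, where $z$ is the move that increments it. A move made of increments and decrements on different units is legal if the decremented forces add up to at least the incremented ones. Forces are nonnegative, so decrements alone are always legal. So is incrementing a zero content or a zero single.

Put

$$\xi_j=\rho D^{-j/(m-1)},\qquad F_j=(\rho/m)D^{-j/\alpha}.$$

Then $\phi(\xi_j)=F_j\phi'(\rho)$, $\phi'(\xi_j)=D^{-j}\phi'(\rho)$ and $\xi_j/m=D^jF_j$. A unit of depth $j$ is *ready* if its level lies in $[\xi_j,\ \xi_j+2+D^jF_j]$. It is *idle* if it is empty and its level lies in $[\xi_j,\ \xi_j+2]$.

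**Lemma 8.** *Consider a ready unit of depth $j$.*

1. *A content $x$ has force at least $xD^{-j}$. If $F_j\ge1$ and $x\le D^jF_j$, the force is at most $128xD^{-j}$.*
2. *If the unit is empty, its level has force at least $F_j$. If also $F_j\ge1$, the force is at most $41F_j$.*

**Proof:** The lower bounds follow from $\phi(\sigma+x)-\phi(\sigma-x)\ge x\phi'(\xi_j)$ and $\phi(\sigma)\ge\phi(\xi_j)$. If $F_j\ge1$ then $\xi_j\ge m$. Hence $\sigma\le\xi_j(1+3/m)$ and $\sigma+x\le\xi_j(1+4/m)$. The two forces are then at most $2e^4xD^{-j}$ and $2e^3F_j$. $\square$

A *supply of strength $y$ and size $M$* is a set of units together with a procedure that can do the following $M$ times in succession: make legal moves on these units, and then offer decrements on them of total force at least $y$. A *draw* is the legal move that combines the offered decrements with one increment, of force at most $y$, on an outside unit. Moves on outside units do not affect a supply.

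The *helpers for $j$* are the pairs of depth less than $j$, other than $O$.

**Lemma 9.** *Let $j\le j_I$ and $y\le F_j$ be positive integers, and let the helpers for $j$ be ready and empty. Using these helpers, any supply of strength $y$ and size $D^jy$ on other units can be turned into a supply whose strength and size are both $256K^jy$. The levels of the helpers do not change.*

**Proof:** We use induction on $j$. For $j=1$, take a supply of strength $2^iy$ and two empty helpers of depth 0. Increment each content until its force first reaches $2^iy$. This takes at most $2^iy$ draws each. The two contents now offer force at least $2^{i+1}y$, and after each use two draws restore them.

Thus a supply of strength $2^iy$ and size $2^{i+1}y+2M$ yields one of strength $2^{i+1}y$ and size $M$. Chain $h$ such stages. We obtain strength and size $2^hy=256Ky$ from an initial size of $4^hy+\sum_{i<h}2\cdot4^iy\le Dy$.

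For $j\ge2$, choose a pair $U$ of depth $j''\in[j/2,j)$. Put $j'=j-j''$ and $y'=K^{j'}y$. Since $j'\le j''$, the pair $U$ is a helper for neither $j'$ nor $j''$. Also $2y'\le D^{j'}y\le F_{j''}$.

Split the given supply into $D^{j''}$ successive supplies of size $D^{j'}y$. By induction, each yields a supply of strength and size $256y'$. From each of these make $2y'$ draws to increment the content of $U$, and then empty the helpers for $j'$. The draws are allowed: the content never exceeds $2D^{j''}y'\le D^{j''}F_{j''}$, so its force is at most $256y'$ by Lemma 8.

Now $U$ has content $2D^{j''}y'$. By Lemma 8 it is a supply of strength $y'$ and size $D^{j''}y'$. Apply the induction hypothesis to it, with $j''$ and $y'$. $\square$

**Lemma 10.** *Suppose that $F_{j_I}<1$, that all units having a depth are idle, and that the starter is 0. Then there is a sequence of legal moves, not involving the spares, whose only net effect is to give $O$ a content of force at least $F_{j_1}$.*

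**Proof:** If $F_{j_1}<1$, give $O$ content 1. Otherwise let $j$ be the largest integer with $F_j\ge1$, and define $i^*<I$ by $j_{i^*}\le j<j_{i^*+1}$. We prove the following statement by downward induction on $i\le i^*$. The lemma follows from $(S_1)$.

$(S_i)$ *The content of $O$ can be given force at least $41F_{j_i}$, with no other net effect, even if reservoirs $1,\dots,i$ are only ready and empty rather than idle.*

We need two observations. First, a supply of integer strength and size $Y$ can give the content of $O$ force at least $Y$. Second, if $d\le j_{i+1}$ then $(1-\alpha\beta)d\le j_i-1$, and therefore

$$F_{j_i}=D^{(d+1-j_i)/\alpha}F_{d+1}\le K^dF_{d+1}. \tag{12}$$

To prove $(S_{i^*})$, note that three auxiliary pairs of depth 0 can repeatedly be given content 1, and then offer force at least 3. Use them to raise the starter until its force exceeds 3.

A single has force 1 at the real value $\xi=\rho F_0^{-1/m}$. The starter is now above $3^{1/m}\xi\ge\xi+\xi/m$. Since $\xi/m=F_0^\alpha\ge D^j$, the starter is a supply of strength 1 and size $D^j$. Lemma 9 gives $O$ force at least $256K^j$. This exceeds $41F_{j_{i^*}}$, by (12) and $F_{j+1}<1$. Decrements restore all other units.

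Now assume $(S_{i+1})$. Put $d=j_{i+1}$ and $y=\lfloor F_d\rfloor\ge F_d/2$. Raise reservoir $i+1$, which is idle, by $D^dy$ steps. For each step, apply $(S_{i+1})$, draw from $O$, and empty $O$. The reservoir stays ready, so each draw is allowed by Lemma 8.

The reservoir is now a supply of strength $y$ and size $D^dy$, and it is not a helper for $d$. By Lemma 9 and (12), we can give $O$ force at least $128K^dF_d\ge41F_{j_i}$. Again, decrements restore all other units. $\square$

**Theorem 11.** *Fix $p_0>2$ and an integer $\ell\ge1$. Uniformly for $p\ge p_0$,*

$$\log_2\log_2R_p(n)\ge\frac{\min\{\ell\Lambda,1\}}{\ell+1}\,n-O(\sqrt n).$$

*Moves with at most seven nonzero components suffice.*

**Proof:** First raise every coordinate from 0 to 1. Suppose all coordinates equal an integer $\rho$ with $1\le\rho\le m$. Since $\phi(\rho+1)-\phi(\rho-1)\ge\phi'(\rho)\ge\phi(\rho)$, one pair, repeatedly given content 1, can raise all other coordinates to $\rho+1$. A second pair can then raise the first. In this way we reach $\rho=\lfloor m\rfloor+1$. Now lower each unit of depth $j$ to level $\lceil\xi_j\rceil$, and lower the starter and spares to 0. Call this the configuration for $\rho$.

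If $F_{j_I}<1$, we can pass to the configuration for $\rho+1$ as follows. Group the spares into $r_0$ couples. By induction on $r$, both spares of couple $r$ can be raised to force at least $2^{r-1}F_{j_1}$, with no other net effect. For $r=1$ we draw repeatedly from $O$, using Lemma 10. For larger $r$ we draw repeatedly from couple $r-1$.

The last couple offers force at least $2^{r_0}F_{j_1}\ge2F_0$. This is enough to increment any empty unit of level at most $\rho$. Passing to $\rho+1$ requires at most one increment per unit. All intermediate levels lie in $[\xi_j,\xi_j+2]$, so Lemma 10 remains applicable throughout.

We can continue until $F_{j_I}\ge1$. At that point $O$ has level $\rho\ge D^{j_I}\ge2^{\nu^{I-1}}$.

The number of coordinates used is $(1+1/\ell)I+O(h)$, with a constant depending only on $p_0$ and $\ell$. Since $\beta=\frac12-O(1/h)$ and $\lambda=1/(1-\alpha/2)$, we have $\log_2\nu\ge\min\{\Lambda,1/\ell\}-O(1/h)$. For large $n$, take $h=\lceil\sqrt n\rceil$ and the largest $I$ that fits, leaving unused coordinates at 0. This gives the bound. The moves with the most nonzero components are those that raise the starter, and they have seven. $\square$

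## 5. Logarithmic $p$ and mistake bounds

**Corollary 12.** *The following hold as $n\to\infty$.*

1. *If $p\to\infty$ and $\ln p=o(n)$, in particular if $p=2\ln n$, then $\log_2\log_2R_p(n)\sim n/2$.*
2. *If $p=2/(2-2^{1/\ell})$ for an integer $\ell\ge2$, then $\log_2\log_2R_p(n)\sim n/(\ell+1)$. For example, $p=2+\sqrt2$ gives $n/3$.*
3. *For every fixed $p>2$, the coefficients of $n$ in Theorems 7 and 11, with the best $\ell$, are within a factor $6/5$.*

**Proof:** In part 1 we have $\Lambda\to1$, and we take $\ell=1$. In part 2 we have $\Lambda=1/\ell$. For part 3, let $\frac1{\ell+1}\le\Lambda\le\frac1\ell$, and apply Theorem 11 with both $\ell$ and $\ell+1$. The ratio of the coefficients is at most

$$\min\Big\{\frac{\ell+1}{\ell(1+\Lambda)},\ \frac{(\ell+2)\Lambda}{1+\Lambda}\Big\}\le\frac{\ell^2+3\ell+2}{\ell^2+3\ell+1}\le\frac65,$$

since the minimum is largest when its two terms are equal. $\square$

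Let $\mathcal M$ be the set of trials with a mistake. For a comparison vector $u$ and a margin $\gamma>0$, let $L_\gamma(u)=\sum_{t\in\mathcal M}\max\{0,\gamma-y_tu\cdot x_t\}$.

**Corollary 13.** *Run the classification algorithm from $w_1=0$.*

1. *In the setting of Theorem 4, $\gamma|\mathcal M|\le L_\gamma(u)+(p-1)XC\|u\|_q$ for all $u$ and $\gamma$.*
2. *On instances from $\{-1,0,1\}^n$, $\gamma|\mathcal M|\le L_\gamma(u)+R_p(n)\|u\|_1$. No smaller constant can replace $R_p(n)$.*
3. *Let $n$ be even and $p=2\ln n$. Let the instances be the $\pm1$ predictions of $n$ experts, and let $a_i$ count the mistakes of expert $i$ in $\mathcal M$. The least $C_n$ for which $|\mathcal M|\le2a_i+C_n$ always holds satisfies*
$$(1/4-o(1))\,n\le\log_2\log_2C_n\le(1/2+o(1))\,n .$$

**Proof:** Take $\eta=1/2$. After $T$ trials we have $\gamma|\mathcal M|-L_\gamma(u)\le u\cdot\theta_{T+1}$. On ternary instances, equality holds when $\gamma=1$ and $u$ is a signed coordinate vector. This proves parts 1 and 2. It also gives $|\mathcal M|-2a_i=\theta_{T+1,i}$ in part 3, and hence the upper bound there.

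For the lower bound, take the sequence of Theorem 11 in dimension $n/2-14$, and let $R$ be the largest value it reaches. Append 14 extra coordinates. Represent a state $\vartheta\in\mathbb Z^{n/2}$ by $n/2$ couples of coordinates, where both members of couple $i$ have value $2\vartheta_i$.

We simulate a ternary move $z$ by two $\pm1$ moves. On a couple with $z_i\ne0$, both moves are $(z_i,z_i)$. On the other couples, the first is $(1,-1)$ and the second is $(-1,1)$. If $z$ is legal, so is the first move, by homogeneity. The dot product of the second move with $\nabla P$ is then at most

$$2\sum_{z_i\ne0}\chi(2\vartheta_i)-\sum_{z_i=0}\chi(2\vartheta_i),\qquad\text{where }\chi(x)=\phi(x+1)-\phi(x-1).$$

The function $\chi$ is positive, even, and nondecreasing in $|x|$, and $z$ has at most seven nonzero components. Hence, if all 14 extra coordinates are at least $M<R$, we can simulate the sequence until some original coordinate first reaches absolute value $M+1$.

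At that point, move this coordinate one step towards zero while raising an extra coordinate from $M$ to $M+1$. Both simulating moves are legal, by direct substitution. So are the moves that return the original coordinates to zero. Repeating this for each extra coordinate, and for $M=0,\dots,R-1$, gives $C_n\ge2R$. $\square$

These bounds should be compared with Theorem 8 and Corollary 11 of Gentile (2003). There, the excess of $|\mathcal M|$ over $L_\gamma(u)/\gamma$ is bounded by a term that grows like $\sqrt{L_\gamma(u)}$. For experts the term is $O(\sqrt{a_i\ln n}+\ln n)$. Corollary 13 shows that on a finite domain the true excess is bounded independently of the noise. The same applies to $r$-of-$k$ threshold functions, which Gentile represents over $\pm1$ instances.

The corollary also shows that the square-root term cannot be traded for a constant of moderate size. Gentile's bounds remain the better ones until the noise is doubly exponential in $n$.

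## 6. Conclusions and open problems

The $p$-norm algorithms inherit the Perceptron's boundedness on finite data, but for $p>2$ the bound is doubly exponential in the dimension. On ternary instances we have determined the leading term of the second exponent for logarithmic $p$ and for an infinite sequence of fixed $p$.

For the other values of $p$, a gap of at most $6/5$ remains. It arises because the amplifier works best with depths in ratio 2, while the reservoirs work best with depths in ratio $\lambda$. We do not know whether this mismatch is unavoidable. For $\pm1$ instances and logarithmic $p$, we have only placed the coefficient between $1/4$ and $1/2$.

Finally, the bound of Block and Levin has the additive form $\|w_t\|_2\le\|w_1\|_2+M$, whereas Theorem 4 has a factor 2 in front of the initial norm. It would be interesting to know whether the additive form holds for $p>2$.

## References

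Aharoni, R., Duchet, P., & Wajnryb, B. (1984). Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103, 134–138.

Amaldi, E., & Hauser, R. (2005). Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30:4, 939–955.

Bauschke, H. H., & Tung, T. T. (2025). On a result by Meshulam. arXiv:2506.22553.

Block, H. D., & Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26, 229–235.

Clarkson, J. A. (1936). Uniformly convex spaces. *Transactions of the American Mathematical Society*, 40, 396–414.

Craciun, G. (2015). Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860.

Gelfand, A., Chen, Y., van der Maaten, L., & Welling, M. (2010). On herding and the perceptron cycling theorem. In *Advances in Neural Information Processing Systems 23*.

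Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning*, 53:3, 265–299.

Grove, A. J., Littlestone, N., & Schuurmans, D. (2001). General convergence results for linear discriminant updates. *Machine Learning*, 43:3, 173–210.

Harks, T. (2026). Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342.

Hart, S., & Mas-Colell, A. (2001). A general class of adaptive strategies. *Journal of Economic Theory*, 98, 26–54.

Lipton, R. J. (1976). The reachability problem requires exponential space. Research Report 62, Department of Computer Science, Yale University.

Makowski, M. S., & Maksimović, D. (1995). Performance limits of switched-capacitor DC-DC converters. In *Proc. IEEE Power Electronics Specialists Conference*.

Meshulam, R. (1996). On products of contractions. *Discrete Mathematics*, 154, 307–310.

Minsky, M., & Papert, S. (1969). *Perceptrons*. Cambridge, MA: MIT Press.

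Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Vavasis, S. A., & Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 79–120.
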